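\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\simplex}{\triangle^N}
\newcommand{\F}{\mathcal{F}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\hq}{\widehat{\mathbf{q}}}
\newcommand{\cq}{\check{\mathbf{q}}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\mb}{\mathbf{m}}
\newcommand{\ub}{\mathbf{u}}
\newcommand{\vb}{\mathbf{v}}
\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\loss}{{\bm{\ell}}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\rd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}
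\renewcommand{\labelenumi}{\textup{(\roman{enumi})}}

\title{The $1/2$-order law for all proper losses, with optimal constants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The regret of a proper loss controls the $p$-norm error of an estimated
probability vector. Bao and Takatsu proved that the order of this control is at
best $1/2$, provided that the Bayes risk is continuous and meets one of two
conditions. We remove these assumptions and then optimize the constant over all
proper losses. First, we show that the modulus of convexity of every generator
grows at least quadratically between any two radii, up to the sharp factor
$27/32$. Second, among losses on $N$ classes with unit Bayes risk at the uniform
vector, the best $1$-norm bound at small regret $\rho$ is $\sqrt{2V\rho}$ with
$V=\ln(N/2)+1/2-o(1)$ as $N\to\infty$. A hybrid of the log loss and the Brier
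score gives $\ln(N/2)+1/2$, whereas Pinsker's inequality gives $\ln N$. For the
other $p$-norms we find $V$ up to an absolute additive constant. Third, the log
loss is optimal to leading order in $N$ at every level of the $1$-norm error.
\end{abstract}

\section{Introduction}

A loss for probabilistic prediction is \emph{proper} if reporting the true
probability vector minimizes its expectation. An estimate $\hq$ trained with such
a loss is often passed on to a classifier or a ranker, whose suboptimality is
bounded by the distance from $\hq$ to the true vector $\q$. This explains the
interest in surrogate regret bounds
\begin{equation}\label{eq:bound}
  \|\q-\hq\|_p\le\psi\bigl(R(\q,\hq)\bigr),
\end{equation}
where $R$ is the regret of the loss \cite{Agarwal,Bao,BT}. How small can the rate
$\psi$ be, if we are free to choose the loss?

Square-root lower bounds are known for smooth margin-based losses \cite{FW,MMZ}.
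Bao and Takatsu \cite{BT} obtained one for multiclass proper losses without
differentiability. They derive \eqref{eq:bound} from the modulus of convexity
$\omega$ of the negative Bayes risk $f$, and measure the exponent of $\omega$ at
radius $r$ by the Simonenko order function $\sigma(r)$. Their main theorem
\cite[\S5.3]{BT} concerns a continuous, strictly convex $f$ and two conditions:
\begin{itemize}
  \item[(C1)] $f$ is strongly convex;
  \item[(C2)] $\omega(r)/r^2$ is continuous for small $r>0$ and converges as
  $r\downarrow0$.
\end{itemize}
Either condition gives $\limsup_{r\downarrow0}\sigma(r)\ge2$, and the two together
give $\liminf_{r\downarrow0}\sigma(r)\ge2$. The theorem leaves open whether the
conditions are needed. It also treats all strongly proper losses as equally good,
although their constants can be far apart: on a common scale, $\psi(\rho)^2/\rho$
for the $1$-norm is of order $N$ for the Brier score and $\ln N$ for the log loss.
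Sharp constants within the Tsallis family were recently found by Beretta, Cesari,
and Colomboni \cite{BCC}. Over all proper losses, Chen and Yu \cite{CY} showed
that the Brier score is extremal for $p=2$, and a martingale recorded by Neyman
\cite{Neyman} implies that the order $\ln N$ is unavoidable for $p=1$.

In this article, we strengthen the theorem of Bao and Takatsu in both respects. The
bound on the upper limit needs no condition. The bound on the lower limit needs
only (C1), and it is false under (C2) alone. Our main result then supplies the
constant. If a regular proper loss has Bayes risk at most one at the uniform
vector, every non-decreasing $\psi$ satisfying \eqref{eq:bound} with $p=1$ obeys
\begin{equation}\label{eq:headline}
  \liminf_{\rho\downarrow0}\frac{\psi(\rho)^2}{2\rho}
  \ \ge\ \ln\frac N2+\frac12-o(1)\qquad\text{as }N\to\infty,
\end{equation}
uniformly in the loss. We construct a loss for which
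$\psi(\rho)^2/(2\rho)=\ln(N/2)+1/2$ is valid, so both the leading term and the
constant term of \eqref{eq:headline} are exact.

\subsection{Organization}
\begin{itemize}
  \item \S\ref{sec:background} collects definitions and standard facts.
  \item \S\ref{sec:order}: Theorem~\ref{thm:order} is the unconditional lower
  bound of the order, and Proposition~\ref{prop:generic} shows that it is sharp.
  \item \S\ref{sec:constant}: Theorem~\ref{thm:allp} locates the optimal constant
  for all $N$ and $p$. Theorem~\ref{thm:main} is our main result, which gives
  \eqref{eq:headline}.
  \item \S\ref{sec:finite}: Theorem~\ref{thm:finite} compares every proper loss
  with the log loss at errors that need not be small.
  \item \S\ref{sec:examples} writes out the new loss and compares it with familiar
  ones.
\end{itemize}

\section{Background}\label{sec:background}

We use the framework of \cite{BT}.

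\subsection{Notation}
Let $N\ge2$ and $p\in[1,\infty]$. The probability simplex $\simplex\subset\R^N$ has
vertices $\eb_1,\dots,\eb_N$, barycenter $\ub$, and diameter $2^{1/p}$. Each
$\q\in\simplex$ lies in the relative interior of its \emph{face}
$\F(\q):=\{\q'\in\simplex:\supp\q'\subseteq\supp\q\}$. A vector $\vb$ is
\emph{tangent at} $\q$ if $\sum_nv_n=0$ and $v_n=0$ for $n\notin\supp\q$. A
\emph{chord} is a pair $(\q,\cq)$ of points of $\simplex$, and its length is
$\|\q-\cq\|_p$. We write $H$ for the Shannon entropy and $\KL$ for the
Kullback--Leibler divergence, both in nats, and $x_+:=\max\{x,0\}$. The upper left
Dini derivative is
$D^-\phi(r):=\limsup_{\eps\downarrow0}[\phi(r)-\phi(r-\eps)]/\eps$.

\subsection{Convex analysis}
Let $f:\simplex\to\R$ be convex, not necessarily continuous. Then $f$ is upper
semi-continuous, and its restriction to $\F(\q)$ is continuous at $\q$
\cite[Theorems 10.1 and 10.2]{Rockafellar}. Its \emph{strong convexity parameter}
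$\kappa_p^f$ is the largest $\kappa\ge0$ such that
\[
  (1-t)f(\q)+tf(\cq)-f\bigl((1-t)\q+t\cq\bigr)
  \ge\frac\kappa2t(1-t)\|\q-\cq\|_p^2
\]
for all chords and all $t\in(0,1)$. The left-hand side at $t=1/2$ is the
\emph{Jensen gap} $J(\q,\cq)$. For $r\in(0,2^{1/p}]$, put
\[
  \omega(r):=\inf\{J(\q,\cq):\|\q-\cq\|_p\ge r\},\qquad
  K(r):=\frac{8\omega(r)}{r^2},\qquad
  \sigma(r):=\frac{rD^-\omega(r)}{\omega(r)}.
\]
Shrinking a chord about its midpoint does not increase $J$, so the infimum may be
restricted to chords of length exactly $r$. The order function $\sigma$ is defined
when $\omega>0$, which holds for every continuous, strictly convex $f$. In that
case $\ln\omega$ is non-decreasing, and Lebesgue's theorem on monotone functions
gives
\begin{equation}\label{eq:lebesgue}
  \int_s^r\frac{\sigma(t)}t\rd t\le\ln\frac{\omega(r)}{\omega(s)}
  \qquad(0<s<r\le2^{1/p}).
\end{equation}

\subsection{Proper losses}
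A loss $\loss:\simplex\to[0,\infty]^N$ has conditional risk
$L(\q,\hq):=\sum_yq_y\ell_y(\hq)$, with $0\cdot\infty=0$. It is \emph{proper} if
$L(\q,\q)\le L(\q,\hq)$ for all $\q,\hq$, and \emph{regular} if
$\ell_y(\hq)<\infty$ for $y\in\supp\hq$. All losses below are regular and proper.
The \emph{generator} $f(\q):=-L(\q,\q)$, which is the negative Bayes risk, is then
convex. Conversely, every convex $f:\simplex\to(-\infty,0]$ generates such a loss
(\cite{Savage}; see \cite[\S3.3 and Appendix A]{BT}). The \emph{regret} is
$R(\q,\hq):=L(\q,\hq)+f(\q)$, and the least non-decreasing rate in
\eqref{eq:bound} is
\[
  \psi_\loss(\rho):=\sup\{\|\q-\hq\|_p:R(\q,\hq)\le\rho\}.
\]
Since $L(\cdot,\mb)$ is finite and affine on $\F(\mb)$, a convex combination
$\mb=\sum_kt_k\q^k$ with positive weights satisfies
\begin{equation}\label{eq:jensen}
  \sum_kt_kR(\q^k,\mb)=\sum_kt_kf(\q^k)-f(\mb).
\end{equation}
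Properness gives $(1-t)f(\hq)+tf(\q)-f((1-t)\hq+t\q)\le tR(\q,\hq)$. Dividing by
$t$ and letting $t\downarrow0$, we get
\begin{equation}\label{eq:strong}
  R(\q,\hq)\ge\frac{\kappa_p^f}2\|\q-\hq\|_p^2.
\end{equation}

\section{Regret order: No condition is needed}\label{sec:order}

Our first result covers every convex generator, and it holds over finite ranges of
the radius. Put $r_*:=2N^{1/p-1}\le2^{1/p}$.

\begin{theorem}[Unconditional lower bound of order]\label{thm:order}
Let $f:\simplex\to\R$ be convex.
\begin{enumerate}
  \item $K(s)\le\frac{32}{27}K(r)$ for $0<s\le r\le2^{1/p}$, and
  $\lim_{r\downarrow0}K(r)=\kappa_p^f$.
  \item If $\omega>0$, then $\sigma\ge1$ everywhere and
  $\sup_{(r/2,r]}\sigma\ge2$ for every $r\in(0,r_*]$. In particular,
  $\limsup_{r\downarrow0}\sigma(r)\ge2$.
  \item If $\kappa_p^f>0$, then $\liminf_{r\downarrow0}\sigma(r)=2$.
\end{enumerate}
\end{theorem}

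The next proposition shows that the constant $32/27$ and the bound $\sigma\ge1$ are
optimal, and that the hypothesis of (iii) cannot be dropped.

\begin{proposition}[Sharpness]\label{prop:generic}
Fix $N$ and $p$, and give the set of continuous convex functions on $\simplex$ the
uniform metric. Every $f$ in some dense $G_\delta$ subset is strictly convex and
satisfies
\[
  \liminf_{r\downarrow0}\sigma(r)=1,\qquad
  \limsup_{s\downarrow0}\frac{K(s)}{K(4s/3)}=\frac{32}{27}.
\]
\end{proposition}

Theorem~\ref{thm:order} rests on two lemmas. They are proved in
Appendix~\ref{app}, as is Proposition~\ref{prop:generic}.

\begin{lemma}\label{lem:scaling}
Let $f:\simplex\to\R$ be convex, $s>0$, $\lambda\ge1$, and $\lambda s\le2^{1/p}$.
Then
\[
  \omega(\lambda s)\ge
  \begin{cases}
    \lambda^2\omega(s)&\text{if $\lambda$ is an integer},\\
    (2-\lambda)^{-1}\omega(s)&\text{if }1\le\lambda\le3/2,\\
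    \frac{55}{64}\lambda^2\omega(s)&\text{if }3/2\le\lambda\le2.
  \end{cases}
\]
Moreover, $r\mapsto\omega(r)-\kappa_p^fr^2/8$ is non-decreasing.
\end{lemma}

\begin{lemma}\label{lem:right}
For every convex $f:\simplex\to\R$, the modulus $\omega$ is right-continuous on
$(0,r_*)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:order}]
(i) Write $r=2^k\lambda s$ with an integer $k\ge0$ and $\lambda\in[1,2)$. Since
$\lambda^2(2-\lambda)\le32/27$ and $55/64>27/32$, Lemma~\ref{lem:scaling} gives
$\omega(r)\ge4^k\omega(\lambda s)\ge\frac{27}{32}(r/s)^2\omega(s)$. It also gives
$\omega(r)\ge\lfloor r/s\rfloor^2\omega(s)$, so that
$\limsup_{s\downarrow0}K(s)\le K(r)$ for each $r$. Hence $K$ converges to
$\kappa':=\inf K$, and clearly $\kappa'\ge\kappa_p^f$. Conversely, for each chord,
\[
  \phi(t):=f((1-t)\q+t\cq)-\tfrac12\kappa't^2\|\q-\cq\|_p^2
\]
is midpoint convex on $[0,1]$ and continuous on $(0,1)$. Thus
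$\phi(t)\le(1-t)\phi(0)+t\phi(1)$ for dyadic $t$, and then for all $t$. This means
$\kappa_p^f\ge\kappa'$.

(ii) As $(2-\lambda)^{-1}\ge\lambda$, Lemma~\ref{lem:scaling} gives
$\omega(s)\le(s/r)\omega(r)$ for $2r/3\le s\le r$, whence $\sigma(r)\ge1$. Now let
$r\le r_*$ and suppose that $S:=\sup_{(r/2,r]}\sigma<2$. Then $D^-\omega$ is finite
on $(r/2,r]$, so the monotone function $\omega$ is left-continuous there. By
Lemma~\ref{lem:right}, $\ln\omega(t)-S\ln t$ is continuous on $[r/2,r]$. Its Dini
derivative $D^-$ is nonpositive on $(r/2,r]$, so it is non-increasing. We obtain
$\omega(r)\le2^S\omega(r/2)<4\omega(r/2)$, contrary to Lemma~\ref{lem:scaling}.

(iii) The last assertion of Lemma~\ref{lem:scaling} gives
$D^-\omega(r)\ge\kappa_p^fr/4$. Hence $\sigma(r)\ge2\kappa_p^f/K(r)$, which tends
to $2$ by (i). If $\sigma\ge2+\eps$ held near $0$ for some $\eps>0$, then
\eqref{eq:lebesgue} would give $\omega(s)=O(s^{2+\eps})$, contradicting
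$\kappa_p^f>0$.
\end{proof}

The limitation applies to every rate in \eqref{eq:bound}, whether or not it is
derived from $\omega$.

\begin{corollary}[Exact asymptotics of the rate]\label{cor:rate}
For every loss $\loss$ with generator $f$,
\[
  \lim_{\rho\downarrow0}\frac{\psi_\loss(\rho)^2}{2\rho}
  =\frac1{\kappa_p^f}\in(0,\infty].
\]
\end{corollary}

\begin{proof}
The upper bound is \eqref{eq:strong}. Let $\kappa>\kappa_p^f$. For all small $r$,
Theorem~\ref{thm:order}(i) provides a chord of length $2r$ with $J<\kappa r^2/2$.
By \eqref{eq:jensen}, its midpoint $\mb$ and one of its endpoints $\q$ satisfy
$R(\q,\mb)<\kappa r^2/2$. Thus $\psi_\loss(\kappa r^2/2)\ge r$.
\end{proof}

\paragraph{Comparison with earlier work.}
The bound $\sigma\ge2\kappa_p^f/K$ is taken from \cite{BT}, where $K$ is also shown
to be left-continuous for continuous $f$. Combining the latter with
Lemma~\ref{lem:right} and Theorem~\ref{thm:order}(i), we see that every continuous
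convex $f$ satisfies (C2). By Proposition~\ref{prop:generic}, (C2) therefore does
not imply $\liminf_{r\downarrow0}\sigma(r)\ge2$. Quadratic growth up to some
constant is classical. The gauge of uniform convexity lies between $2\omega$ and
$4\omega$, and its quotient by $r^2$ is non-decreasing
\cite{VNC}, \cite[\S3.5]{Zalinescu}. This yields $K(s)\le2K(r)$, and
Theorem~\ref{thm:order}(i) replaces $2$ by the optimal factor. Figiel
\cite{Figiel} proved the analogous growth for norms.

\section{Regret constant: Optimal losses}\label{sec:constant}

By Corollary~\ref{cor:rate}, the best loss for small regrets is the one with the
largest $\kappa_p^f$. Multiplying a loss by a constant multiplies $\kappa_p^f$ by
the same constant, so we must fix a scale.

\begin{definition}[Scale and optimal constant]
For convex $f:\simplex\to\R$, let
\[
  B(f):=\frac1N\sum_{n=1}^Nf(\eb_n)-f(\ub),\qquad
  V_{N,p}:=\inf\{B(f):f\text{ is convex and }\kappa_p^f\ge1\}.
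\]
\end{definition}

By \eqref{eq:jensen}, $B(f)=N^{-1}\sum_nR(\eb_n,\ub)$ is the average regret of the
uniform forecast when labels are deterministic. It is at most the Bayes risk
$L(\ub,\ub)$, with equality when $\ell_n(\eb_n)=0$ for all $n$.
Corollary~\ref{cor:rate} now gives, for every loss with $B(f)>0$,
\begin{equation}\label{eq:minimax}
  \lim_{\rho\downarrow0}\frac{\psi_\loss(\rho)^2}{2\rho}\ge\frac{V_{N,p}}{B(f)},
\end{equation}
and $V_{N,p}$ is the largest constant with this property. Adding an affine function
to $f$ changes neither $B(f)$ nor $\kappa_p^f$. We may thus assume that $f$ is
\emph{normalized}, meaning that it vanishes at the vertices. Then $f\le0$ and
$B(f)=-f(\ub)$.

\subsection{Weighted entropies}
We describe entropies by weight functions, as is customary for binary losses
\cite{BSS}. For continuous $h:(0,1)\to\R$ with $\int_0^1x(1-x)|h(x)|\rd x<\infty$,
let
\[
  H_h(\q):=\sum_{n=1}^N\int_0^1\bigl(\min\{q_n,x\}-q_nx\bigr)h(x)\rd x.
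\]
The kernel lies between $0$ and $\min\{q_n,x\}(1-x)$, so $H_h$ is continuous on
$\simplex$. It vanishes at the vertices. If $\q$ is not a vertex, then $H_h$ is of
class $C^2$ on $\F(\q)$ near $\q$, and its second derivative along a tangent vector
$\vb$ is $-Q_h(\vb)$, where
\[
  Q_h(\vb):=\sum_{n\in\supp\q}h(q_n)v_n^2.
\]
The base point $\q$ will be clear from the context. If $Q_h(\vb)\ge\|\vb\|_p^2$ for
all $\q$ of full support and all tangent $\vb$, then $\kappa_p^{-H_h}\ge1$ by
integration and continuity. If $h\ge0$, then $H_h$ is concave and
\begin{equation}\label{eq:size}
  0\le H_h\le\int_0^1(1-x)h(x)\rd x,
\end{equation}
whatever the value of $N$. The weight $1/x$ gives $H$. For $\alpha>1$, the weight
$x^{\alpha-2}$ gives the Tsallis entropy
$(1-\sum_nq_n^\alpha)/(\alpha(\alpha-1))$.

\subsection{The constant for every norm}
For $p\in[1,2]$, set $\alpha:=3-2/p$ and
\[
  T_{N,p}:=\frac{1-N^{1-\alpha}}{\alpha(\alpha-1)}\quad(p>1),\qquad
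  T_{N,1}:=\ln N.
\]

\begin{theorem}[Optimal constant up to an additive term]\label{thm:allp}
For all $N\ge2$,
\begin{align*}
  T_{N,p}-\tfrac23&\le V_{N,p}\le T_{N,p}&&\text{if }1\le p\le2,\\
  \tfrac12\bigl(1-\tfrac1N\bigr)^2&\le V_{N,p}\le\tfrac12\bigl(1-\tfrac1N\bigr)
  &&\text{if }2\le p\le\infty.
\end{align*}
\end{theorem}

Thus each norm has a nearly optimal Tsallis loss, namely the one with exponent
$\min\{3-2/p,2\}$. The first lower bound comes from a pointwise estimate, which we
use again in \S\ref{sec:main}.

\begin{lemma}\label{lem:pointwise}
Let $p\in[1,2]$ and $h(x):=x^{1-2/p}$. If $f$ is convex and normalized with
$\kappa_p^f\ge1$, then $f+H_h\le2/3$ on $\simplex$.
\end{lemma}

\begin{proof}
Let $g(x):=\max\{3x,x/(1-x)\}$. By \eqref{eq:size}, $H_g\le35/54<2/3$. It suffices
to show, for each $\lambda\in(0,1)$, that the upper semi-continuous function
$f+\lambda(H_h-H_g)$ attains its maximum at a vertex, where its value is $0$.
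Suppose that a maximizer $\q$ is not a vertex. Taking symmetric second differences
at $\q$ and using $\kappa_p^f\ge1$, we get
\begin{equation}\label{eq:second}
  \|\vb\|_p^2\le\lambda\bigl(Q_h(\vb)-Q_g(\vb)\bigr)
  \quad\text{for all $\vb$ tangent at $\q$}.
\end{equation}

Split $\supp\q$ into nonempty sets $A$ and $A'$ so that the sums
$W:=\sum_Aq_n^{1/p}$ and $W':=\sum_{A'}q_n^{1/p}$ are as close as possible, with
$d:=W-W'\ge0$. Then $q_n^{1/p}\ge d$ for each $n\in A$. This is obvious if $|A|=1$.
If $|A|\ge2$, moving an index that violates it to $A'$ would improve the split.

Define a nonzero tangent vector by $v_n:=q_n^{1/p}/W$ on $A$ and
$v_n:=-q_n^{1/p}/W'$ on $A'$. Put $z_n:=|v_n|q_n^{-1/p}$ and $a:=\sum_Aq_n$. Then
$Q_h(\vb)=\sum q_nz_n^2$ and $\|\vb\|_p=(\sum q_nz_n^p)^{1/p}\ge\sum q_nz_n$. Hence
$Q_h(\vb)-\|\vb\|_p^2$ is at most the variance of $z$ under $\q$. Using
$W'\ge1-a$, we find
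\[
  Q_h(\vb)-\|\vb\|_p^2\le\frac{a(1-a)d^2}{(WW')^2}\le\frac{d^2}{W^2}\cdot\frac a{W'},
  \qquad
  Q_g(\vb)\ge\frac{d^2}{W^2}\sum_{n\in A}g(q_n).
\]
If $|A|=1$, the last sum is at least $a/(1-a)\ge a/W'$. If $|A|\ge2$, then
$W\ge2d$, so $W'\ge W/2$ and $3W'\ge W+W'\ge1$. The sum is then at least
$3a\ge a/W'$. In both cases $Q_h(\vb)-Q_g(\vb)\le\|\vb\|_p^2$, which contradicts
\eqref{eq:second}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:allp}]
Let $p\le2$ and $h(x)=x^{1-2/p}=x^{\alpha-2}$, so that $H_h(\ub)=T_{N,p}$. The
lower bound is Lemma~\ref{lem:pointwise} at $\ub$. With $z_n=|v_n|q_n^{-1/p}$,
Jensen's inequality gives
$\|\vb\|_p^2=(\sum q_nz_n^p)^{2/p}\le\sum q_nz_n^2=Q_h(\vb)$. So $f=-H_h$ proves
the upper bound.

Let $p\ge2$. The function $\|\q\|_2^2/2$ proves the upper bound, because
$\|\cdot\|_p\le\|\cdot\|_2$. For any $p$ and any $f$ with $\kappa_p^f\ge1$,
\eqref{eq:strong} gives
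\begin{equation}\label{eq:onestep}
  B(f)=\frac1N\sum_nR(\eb_n,\ub)\ge\frac12\|\eb_1-\ub\|_p^2,
\end{equation}
and $\|\eb_1-\ub\|_p\ge1-1/N$.
\end{proof}

\subsection{The constant term for the 1-norm}\label{sec:main}
Theorem~\ref{thm:allp} places $V_{N,1}$ between $\ln N-2/3$ and $\ln N$. Neither
endpoint is asymptotically correct. Define the continuous weight
\[
  h_*(x):=\begin{cases}1/x&\text{if }x\le1/2,\\
  4-1/(1-x)&\text{if }x\ge1/2,\end{cases}
  \qquad H_*:=H_{h_*}.
\]
The difference $1/x-h_*(x)$ vanishes on $(0,1/2]$ and equals $1/(x(1-x))-4\ge0$ on
$[1/2,1)$. Its integral against $1-x$ is $\ln2-1/2$. Therefore
\begin{equation}\label{eq:hstar}
  H_*\le H,\qquad\text{and}\qquad
  H_*(\q)=H(\q)-\ln2+\tfrac12\quad\text{if }\|\q\|_\infty\le\tfrac12.
\end{equation}

\begin{theorem}[Optimal constant for the 1-norm]\label{thm:main}
For every $N\ge2$, the function $f=-H_*$ satisfies $\kappa_1^f\ge1$ and
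$B(f)=\ln(N/2)+1/2$. For all sufficiently large $N$,
\[
  \ln\frac N2+\frac12-\frac8{(\ln N)^{1/15}}\ \le\ V_{N,1}\ \le\ \ln\frac N2+\frac12.
\]
\end{theorem}

Together with \eqref{eq:minimax}, this proves \eqref{eq:headline}.

The idea of the lower bound is as follows. The inequality
$Q_{h_*}(\vb)\ge\|\vb\|_1^2$ is nearly tight in some direction unless $\q$ has
several large coordinates. We therefore repeat the argument of
Lemma~\ref{lem:pointwise} with a penalty that is small at $\ub$ but keeps the
maximizer away from vectors with two large coordinates. The penalty is built from
\[
  w(a,b):=\sqrt{ab}\;\tau^{-1/3}e^{-\tau},\qquad
  \tau:=\sqrt{\frac{(\ln a)^2+(\ln b)^2}2},\qquad a,b\in(0,1/e].
\]
Since $\tau\ge\frac12\ln\frac1{ab}\ge1$, we have $0<w(a,b)\le ab$. Setting $w=0$
when $ab=0$ thus extends $w$ continuously to $[0,1/e]^2$. The following computation
is deferred to Appendix~\ref{app}.

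\begin{lemma}\label{lem:pair}
If $0<b\le a\le1/e$, then $a^2\partial_a^2w+b^2\partial_b^2w\le0$ and
$\partial_a^2w\le0$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Let $\q$ have full support and let $\vb$ be tangent. If
$\|\q\|_\infty\le1/2$, then $Q_{h_*}(\vb)=\sum v_n^2/q_n\ge\|\vb\|_1^2$ by the
Cauchy--Schwarz inequality. Otherwise, say $q_1>1/2$, and put
$S:=\sum_{n\ge2}|v_n|\ge|v_1|$. The same inequality gives
\[
  Q_{h_*}(\vb)\ge4v_1^2+\frac{S^2-v_1^2}{1-q_1}\ge2v_1^2+2S^2\ge\|\vb\|_1^2.
\]
With \eqref{eq:hstar}, this proves the first assertion and the upper bound. It also
shows that $H_*$ is concave, and hence nonnegative.

\smallskip
\emph{Lower bound.} Put $\delta:=(\ln N)^{-1/15}$ and $\eta:=e^{-1/\delta}$. We
take $\delta$ smaller than an absolute constant; in particular
$\delta^{-18}\eta\le1/e$. Let $g(x):=2(2-x/\delta)_+$, so that $g\ge2$ on
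$(0,\delta]$ and $0\le H_g\le4\delta$ by \eqref{eq:size}. For $\xb\in[0,1/e]^N$,
define
\[
  P(\xb):=\delta\eta+\frac1\eta\sum_{i\ne j}
  \bigl[\delta x_ix_j+\delta^{-4}w(x_i,x_j)\bigr],
\]
where the sum is over ordered pairs. For $\q\in\simplex$ and
$s\in I:=[\delta\eta,\delta^{-18}\eta]$,
\begin{equation}\label{eq:penalty}
  \frac{P(s\q)}s=\frac{\delta\eta}s+\frac{\delta s}\eta\bigl(1-\|\q\|_2^2\bigr)
  +\frac1{\delta^4\eta s}\sum_{i\ne j}w(sq_i,sq_j).
\end{equation}
Since $w(\eta/N,\eta/N)=(\eta/N)^2(\ln(N/\eta))^{-1/3}\le(\eta/N)^2\delta^5$, each
of the three terms is at most $\delta$ at $(\q,s)=(\ub,\eta)$.

Let $f$ be convex and normalized with $\kappa_1^f\ge1$, and let $\lambda\in(0,1)$.
We claim that
\begin{equation}\label{eq:claim}
  \Gamma(\q,s):=f(\q)+\lambda H_*(\q)-H_g(\q)-\frac{P(s\q)}s\le\delta
  \quad\text{on }\simplex\times I.
\end{equation}
At $(\ub,\eta)$, this gives $B(f)\ge\lambda H_*(\ub)-8\delta$, and the theorem
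follows as $\lambda\uparrow1$. Suppose that \eqref{eq:claim} fails. The upper
semi-continuous function $\Gamma$ then has a maximizer $(\q,s)$ with
$\Gamma(\q,s)>\delta$. Relabel the classes so that $q_1\ge q_2\ge\dots\ge q_N$.

\smallskip
\emph{Step 1: $s$ is interior to $I$, $q_1<1$, and $q_2<\delta$.}
By Lemma~\ref{lem:pointwise}, $f+\lambda H_*\le f+H\le2/3$. Hence each term of
\eqref{eq:penalty} is less than $1$ at the maximizer. The first term shows that
$s>\delta\eta$. Since $f\le0$, we also have
\[
  \delta<H(\q)\le H(q_1,1-q_1)+(1-q_1)\delta^{-15},
\]
where we used $\ln N=\delta^{-15}$. For small $\delta$, this forces
$1-q_1>\delta^{17}$. As $1-\|\q\|_2^2\ge1-q_1$, the second term shows that
$s<\delta^{-18}\eta$.

Suppose that $q_2\ge\delta$. Then $a:=sq_1$ and $b:=sq_2$ belong to
$[\delta^2\eta,\delta^{-18}\eta]$, so
\[
  t:=\tfrac12\ln\tfrac1{ab}=\delta^{-1}+O(\ln\delta^{-1}),\qquad
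  y:=\tfrac12\ln\tfrac ab=O(\ln\delta^{-1}),
\]
with absolute implied constants. Now $\tau=\sqrt{t^2+y^2}$ and
$0\le\tau-t\le y^2/(2t)\to0$ as $\delta\downarrow0$. Thus
$w(a,b)=ab\,e^{t-\tau}\tau^{-1/3}\ge\frac12\delta^{1/3}ab$ for small $\delta$. The
pairs $(1,2)$ and $(2,1)$ make the third term of \eqref{eq:penalty} at least
$\delta^{1/3-4}(s/\eta)q_1q_2\ge\delta^{-2/3}>1$, a contradiction.

\smallskip
\emph{Step 2: a second-order condition.}
For $\bm\xi\in\R^N$, put $\bar\xi:=\sum_nq_n\xi_n$ and $v_n:=q_n(\xi_n-\bar\xi)$,
so that $\vb$ is tangent at $\q$. Let $\xb:=s\q$ and, for small $|t|$,
\[
  \q^t:=\q+\frac{t\vb}{1+t\bar\xi},\qquad s_t:=s(1+t\bar\xi).
\]
Then $(\q^t,s_t)\in\F(\q)\times I$ and $s_tq^t_n=x_n(1+t\xi_n)$. By maximality,
\[
  \sum_\pm\frac{1\pm t\bar\xi}2\,\Gamma(\q^{\pm t},s_{\pm t})-\Gamma(\q,s)\le0.
\]
These weights average $\q^{\pm t}$ to $\q$, and
$\q^t-\q^{-t}=2t\vb/(1-t^2\bar\xi^2)$. By strong convexity, $f$ contributes at
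least $t^2\|\vb\|_1^2/2$ to the left-hand side. The penalty contributes $-1/s$
times $\frac12\sum_\pm P(s_{\pm t}\q^{\pm t})-P(\xb)$. Dividing by $t^2/2$ and
letting $t\to0$, we obtain
\begin{equation}\label{eq:hessian}
  \|\vb\|_1^2+Q_g(\vb)-\lambda Q_{h_*}(\vb)
  \le\frac1s\sum_{i,j\in\supp\q}\xi_i\xi_j\,x_ix_j\,\partial_i\partial_jP(\xb).
\end{equation}
Here $P$ is a smooth function of the coordinates in $\supp\q$, the others being
fixed at $0$.

Now let $\bm\xi$ be a random vector with finitely many values such that
\begin{equation}\label{eq:moments}
  \E\xi_i\xi_j=0\quad(i\ne j),\qquad
  \E\xi_1^2\ge\E\xi_2^2=\dots=\E\xi_N^2=:\beta.
\end{equation}
On taking expectations in \eqref{eq:hessian}, only the derivatives $\partial_i^2$
remain, and they annihilate the terms $x_ix_j$ of $P$. For $i<j$ in $\supp\q$, the
term $w(x_i,x_j)$ contributes a positive multiple of
\[
  \beta\bigl(a^2\partial_a^2w+b^2\partial_b^2w\bigr)
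  +(\E\xi_i^2-\beta)\,a^2\partial_a^2w\qquad\text{at }(a,b)=(x_i,x_j),
\]
and so does $w(x_j,x_i)$. As $x_i\ge x_j$, this is nonpositive by
Lemma~\ref{lem:pair}. Hence \eqref{eq:moments} implies
\begin{equation}\label{eq:key}
  \E\|\vb\|_1^2+\E Q_g(\vb)\le\lambda\,\E Q_{h_*}(\vb).
\end{equation}

\emph{Step 3: a choice of $\bm\xi$ that violates \eqref{eq:key}.}
If $q_1\ge1/2$, take $\bm\xi=\eb_1$, which satisfies \eqref{eq:moments}. Then
$\vb=q_1(\eb_1-\q)$ and $Q_{h_*}(\vb)=4q_1^2(1-q_1)^2=\|\vb\|_1^2>0$, contradicting
\eqref{eq:key}.

If $q_1<1/2$, let $\mu:=q_1/(1-q_1)\in(0,1)$. Let $\eps_1:=1$, and let
$\eps_2,\dots,\eps_N$ be independent signs with mean $-\mu$. Then
$\xi_n:=\eps_n+\mu$ satisfies \eqref{eq:moments}, with $\E\xi_1^2=(1+\mu)^2$ and
$\beta=1-\mu^2$. We have $v_n=q_n(\eps_n-Z)$, where
\[
  Z:=\sum_nq_n\eps_n=\sum_{n\ge2}q_n\xi_n\in[-1,1],\qquad
  \E Z^2=\beta\sum_{n\ge2}q_n^2\le\delta.
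\]
Since $|\eps_n-Z|=1-\eps_nZ$ and $h_*(q_n)=1/q_n$ on $\supp\q$, both $\|\vb\|_1$
and $Q_{h_*}(\vb)$ equal $1-Z^2$. Therefore
\[
  \E Q_{h_*}(\vb)-\E\|\vb\|_1^2=\E\bigl[Z^2(1-Z^2)\bigr]\le\E Z^2.
\]
For $n\ge2$, the coefficient of $\eps_n$ in $v_n$ is $q_n(1-q_n)$, and $q_n<\delta$.
By independence, $\E v_n^2\ge\beta q_n^2(1-q_n)^2\ge\beta q_n^2/2$. As $g\ge2$ on
$(0,\delta]$, it follows that $\E Q_g(\vb)\ge\E Z^2$. Now \eqref{eq:key} yields
$\E Q_{h_*}(\vb)\le\lambda\E Q_{h_*}(\vb)$. This is impossible because
$\E Q_{h_*}(\vb)\ge1-\delta>0$, and \eqref{eq:claim} is proved.
\end{proof}

\paragraph{Comparison with earlier work.}
The bound $V_{N,1}\le\ln N$ is Pinsker's inequality. The range of a strongly convex
function is known to be governed by martingale inequalities; see \cite{SST}. The
martingale that repeatedly discards half of the classes, which Neyman
\cite{Neyman} credits to B.~Weiss, gives $V_{N,1}\ge\frac12\log_2N\approx0.72\ln N$
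when $N$ is a power of two. The inequality $Q_h(\vb)\ge\|\vb\|_p^2$ for Tsallis
weights occurs in the proof of \cite[Theorem~8]{BCC}, and the case $p=2$ is treated
in \cite{CY}. So the main content of Theorem~\ref{thm:allp} is its lower bound for
$p<2$. Chen and Yu \cite{CY} also compare scoring rules by a maximum principle, for
a different objective. Splitting a probability vector into two nearly equal halves
is an idea from coding with feedback \cite{Horstein,NJW}.

\section{Finite regrets: Optimality of the log loss}\label{sec:finite}

The constant $V_{N,1}$ governs small regrets. A loss might still do much better at
one prescribed error level $r$, that is, it might have a large value of
\[
  \varrho_\loss(r):=\inf\{R(\q,\hq):\|\q-\hq\|_1\ge r\}.
\]
For the log loss, whose scale is $\ln N$, this function $\varrho_{\log}$ is
Vajda's tight form of Pinsker's inequality \cite{Vajda,FHT}. The next theorem
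excludes any gain to leading order.

\begin{theorem}[Domination by the log loss]\label{thm:finite}
Let $\loss$ be a loss with generator $f$, and let $1/N<\delta<1$.
\begin{enumerate}
  \item For every $\lambda>B(f)/\ln(\delta N)$, there is $\hq\in\simplex$ with
  $\|\hq\|_\infty<\delta$ such that
  \[
    R(\q,\hq)\le\lambda\KL(\q\|\hq)\quad\text{for all }\q\in\simplex.
  \]
  \item Let $r_0\in(0,2)$ and $b_0:=((2-r_0)/4)^4$. If $\delta<b_0$, then
  \[
    \varrho_\loss(r)\le\frac{B(f)}{(1-\delta/b_0)\ln(\delta N)}\,\varrho_{\log}(r)
    \quad\text{for all }r\in(0,r_0].
  \]
\end{enumerate}
\end{theorem}

Taking $\delta=1/\ln N$, we see that every loss with $B(f)=\ln N$ satisfies
$\varrho_\loss\le(1+O(\ln\ln N/\ln N))\varrho_{\log}$ on $(0,r_0]$ as $N\to\infty$.
The implied constant depends only on $r_0$.

\begin{proof}
(i) Let $f_0$ be the normalized function that differs from $f$ by an affine
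function. We have $\int_\delta^1x^{-1}\rd x<\ln N-B(f)/\lambda$. So there is a
continuous weight $h\ge0$ with
\[
  h(x)>\frac1{x(1-x)}\quad\text{on }[\delta,1),\qquad
  \int_0^1(1-x)h(x)\rd x<\ln N-\frac{B(f)}\lambda.
\]
Let $\hq$ maximize $\Gamma:=f_0+\lambda(H-H_h)$. By \eqref{eq:size},
$\Gamma(\ub)>0$, so $\hq$ is not a vertex. If $\widehat q_n\ge\delta$ for some $n$,
the tangent vector $\vb=(\eb_n-\hq)/(1-\widehat q_n)$ satisfies
\[
  Q_{1/x}(\vb)=\frac1{\widehat q_n(1-\widehat q_n)}<h(\widehat q_n)\le Q_h(\vb).
\]
Then $\Gamma$ is strictly convex along $\vb$ near $\hq$, contradicting maximality.
Thus $\|\hq\|_\infty<\delta$.

Outside $\F(\hq)$, the divergence $\KL(\cdot\|\hq)$ is infinite. On $\F(\hq)$, we
have $f_0\le\Gamma(\hq)-\lambda H+\lambda H_h$, with equality at $\hq$. Bound the
concave function $H_h$ by its tangent at $\hq$, and note that $R(\cdot,\hq)-f_0$
and $\KL(\cdot\|\hq)+H$ are affine on $\F(\hq)$. This gives
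\[
  0\le R(\q,\hq)\le\lambda\KL(\q\|\hq)+\Lambda(\q)\quad\text{on }\F(\hq),
\]
where $\Lambda$ is affine and $\Lambda(\hq)=0$. The divergence vanishes to second
order at the relatively interior point $\hq$, so $\Lambda=0$ on $\F(\hq)$.

(ii) For $0<b\le1-r/2$, let $d(b)$ be the divergence of the Bernoulli law with mean
$b+r/2$ from the one with mean $b$. By Taylor's formula,
\begin{equation}\label{eq:binary}
  d(b)=\int_0^{r/2}\frac{r/2-t}{(b+t)(1-b-t)}\rd t.
\end{equation}
The function $d$ is continuous and tends to $\infty$ at $0$. Let $b$ be a
minimizer. Applying the data processing inequality to the set
$\{n:q_n>\widehat q_n\}$, for any pair at distance at least $r$, shows that
$d(b)\le\varrho_{\log}(r)$.

We check that $b\ge b_0$. If $r\le1/2$, then $d$ is strictly decreasing on
$(0,1/4]$ by \eqref{eq:binary}, so $b\ge1/4$. If $r>1/2$, it follows from
\[
  \tfrac14\ln\tfrac1b-\ln2\le d(b)\le d(1-r/2)\le\ln\tfrac2{2-r_0}.
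\]
Now take $\lambda$ and $\hq$ as in (i). Since $\|\hq\|_\infty<\delta$, some set $A$
of classes has $\hq$-mass $b'\in(b-\delta,b]$. Rescale $\hq$ on $A$ and on its
complement to obtain a vector $\q$ that gives $A$ the mass $b'+r/2$. Then
$\|\q-\hq\|_1=r$ and $\KL(\q\|\hq)=d(b')$. As $b'+t\ge(1-\delta/b_0)(b+t)$ and
$1-b'-t\ge1-b-t$, formula \eqref{eq:binary} gives $d(b')\le d(b)/(1-\delta/b_0)$.
Apply (i) and let $\lambda\downarrow B(f)/\ln(\delta N)$.
\end{proof}

\section{Examples}\label{sec:examples}

We compare several losses for $p=1$ by the ratio $B(f)/\kappa_1^f\ge V_{N,1}$. A
smaller ratio means a better bound.

\paragraph{Log loss and Tsallis losses.}
The log loss has ratio $\ln N$. For the weight $x^{\alpha-2}$ and even $N$,
\cite[Theorem~8]{BCC} gives $\kappa_1^f=2^{1-\alpha}$ if $0<\alpha\le1$ and
$\kappa_1^f=N^{1-\alpha}$ if $1<\alpha\le2$, while $\kappa_1^f=0$ if $\alpha>2$ and
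$N\ge4$. With $\eps:=|\alpha-1|$, the ratio is
\[
  \frac{N^\eps-1}{\eps(1-\eps)2^\eps}\quad(0<\alpha<1),\qquad
  \frac{N^\eps-1}{\eps(1+\eps)}\quad(1<\alpha\le2).
\]
For the Brier score ($\alpha=2$) it is $(N-1)/2$. If $N\ge8$, then
$N^\eps-1\ge\eps(1+\eps)\ln N$, so both expressions are at least $\ln N$.

\paragraph{A hybrid of the log loss and the Brier score.}
When $\|\q\|_\infty\le1/2$, the entropy $H_*$ is given by \eqref{eq:hstar}. When
$1/2\le q_j<1$, integration of $h_*$ gives
$H_*(\q)=2q_j(1-q_j)+(1-q_j)H(\q')$, where $\q'$ is $\q$ conditioned on the classes
other than $j$. Taking tangent planes on each face, we obtain the loss generated by
$-H_*$. With $m:=\|\hq\|_\infty$, it is infinite for $y\notin\supp\hq$, and
otherwise
\[
  \ell_y(\hq)=\begin{cases}
    \frac12-\ln(2\widehat q_y)&\text{if }m\le\frac12,\\[2pt]
    2(1-m)^2&\text{if }\widehat q_y=m>\frac12,\\[2pt]
    2m^2-\ln\dfrac{\widehat q_y}{1-m}&\text{if }\widehat q_y<\frac12<m.
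  \end{cases}
\]
This is a shifted log loss until one class receives a majority of the forecast.
From then on, that class is scored quadratically and the others by the conditional
log loss. By Theorem~\ref{thm:main} and \eqref{eq:strong}, it satisfies Pinsker's
inequality $R(\q,\hq)\ge\frac12\|\q-\hq\|_1^2$, although its largest Bayes risk is
smaller than that of the log loss by $\ln2-1/2$.

\paragraph{Two and three classes.}
By \eqref{eq:onestep}, $V_{N,1}\ge2(1-1/N)^2$. The Brier score has $\kappa_1^f=1/2$
for $N=2$ and $\kappa_1^f=3/8$ for $N=3$ \cite[Remark~12]{BCC}, so it attains this
bound in both cases. Hence $V_{2,1}=1/2$ and $V_{3,1}=8/9$. Since
$8/9<\ln(3/2)+1/2\approx0.905$, the upper bound of Theorem~\ref{thm:main} is not an
equality for every $N$.

\section{Conclusion}

We have shown that the $1/2$-order barrier holds for all regular proper losses. For
the $1$-norm, the best constant on a fixed scale is $\ln(N/2)+1/2-o(1)$. The log
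loss is optimal to leading order at every error level, and the hybrid loss also
attains the constant term. Since $B(f)\le\sup f-\inf f$, with equality for $-H_*$,
the same expansion gives the least range of a regularizer on the simplex that is
$1$-strongly convex in the $1$-norm. Two questions remain open. For fixed
$p\in(1,2)$ we have not identified the limiting value of $V_{N,p}$, and we do not
know the true size of the error term in Theorem~\ref{thm:main}.

\appendix
\section{Deferred proofs}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:scaling}]
Write a chord of length $\lambda s$ as $\mb\pm\lambda\vb$ with $\|\vb\|_p=s/2$, and
put
\[
  E(x):=\tfrac12\bigl[f(\mb+x\vb)+f(\mb-x\vb)\bigr]-f(\mb),\qquad|x|\le\lambda.
\]
Then $E$ is even, convex, and nonnegative, $E(0)=0$, and $E(\lambda)$ is the Jensen
gap of the chord. It suffices to bound $E(\lambda)$ from below. Let
$\theta:=\lambda-1$. Adding the gaps of the two subchords of length $s$ centered at
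$\mb\pm x\vb$ gives
\begin{equation}\label{eq:diff}
  E(x+1)+E(x-1)-2E(x)\ge2\omega(s)\qquad(|x|\le\theta).
\end{equation}
In particular $E(1)\ge\omega(s)$. If $\lambda$ is an integer, induction gives
$E(k+1)-E(k)\ge(2k+1)\omega(s)$ for $0\le k<\lambda$, so
$E(\lambda)\ge\lambda^2\omega(s)$.

If $\theta\le1/2$, convexity gives
$E(1-\theta)\le2\theta E(\theta)+(1-2\theta)E(\lambda)$. Inserting this in
\eqref{eq:diff} at $x=\theta$, we get
$\omega(s)\le(1-\theta)(E(\lambda)-E(\theta))\le(2-\lambda)E(\lambda)$.

If $1/2\le\theta\le1$, we use $E(1-\theta)\le\frac{1-\theta}\theta E(\theta)$ in
\eqref{eq:diff} at $x=\theta$, and convexity at the point $1$:
\[
  2\omega(s)\le E(\lambda)-\frac{3\theta-1}\theta E(\theta),\qquad
  \omega(s)\le E(1)\le\theta E(\theta)+(1-\theta)E(\lambda).
\]
Multiply these by $\theta^2$ and $3\theta-1$, respectively, and add. With
$\gamma:=2-\lambda\in[0,1/2]$, the result is $E(\lambda)\ge c\,\omega(s)$, where
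\[
  c=\frac{4-7\gamma+2\gamma^2}{1-2\gamma^2}
  =\lambda^2-\gamma(1-\gamma)\,\frac{3-6\gamma+2\gamma^2}{1-2\gamma^2}.
\]
The last fraction is at most $3-4\gamma$, because
$(3-4\gamma)(1-2\gamma^2)-(3-6\gamma+2\gamma^2)=2\gamma(1-2\gamma)^2$. Since
$\gamma(3-4\gamma)\le9/16$ and $1-\gamma\le\lambda^2/4$, we get
$c\ge\frac{55}{64}\lambda^2$.

Finally, $E(x)-\kappa_p^fs^2x^2/8$ is even and convex, hence non-decreasing on
$[0,\lambda]$. Comparing its values at $1$ and $\lambda$ proves the last assertion.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:right}]
Let $(\q,\cq)$ be a chord of length $r\in(0,r_*)$ with midpoint $\mb$. Let $\vb^+$
and $\vb^-$ be the positive and negative parts of $\vb:=\q-\cq$. Each has mass
$a:=\|\vb\|_1/2\le N^{1-1/p}r/2<1$, and $\vb^\pm/a\in\F(\mb)$. For $t\in(0,1)$, the
chord
\[
  \q^t:=(1-t)\q+t\vb^+/a,\qquad\cq^t:=(1-t)\cq+t\vb^-/a
\]
has length $(1-t+t/a)r>r$. As $t\downarrow0$, its midpoint tends to $\mb$ within
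$\F(\mb)$, so the value of $f$ there tends to $f(\mb)$. By upper semi-continuity at
the endpoints, $\omega(r+)\le\limsup_{t\downarrow0}J(\q^t,\cq^t)\le J(\q,\cq)$.
Taking the infimum over chords gives $\omega(r+)\le\omega(r)$. The reverse
inequality holds by monotonicity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:generic}]
For rational $\lambda\in(1,3/2]$ and integers $k\ge2$, let $\mathcal U_{\lambda,k}$
be the set of continuous convex $f$ such that
\[
  \omega(\lambda s)<\Bigl(\frac1{2-\lambda}+\frac1k\Bigr)\omega(s)
  \quad\text{for some }s\in(0,1/k).
\]
This set is open, since $\omega(r)$ is $2$-Lipschitz as a function of $f$. We show
that it is dense.

Every continuous convex function on $\simplex$ is a uniform limit of maxima of
finitely many affine functions. Let $f_1$ be such a maximum. Choose $s<1/k$ and a
segment $I\subset\simplex$ of length $\lambda s$ on which $f_1$ is affine. Take
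affine coordinates $(x,\yb)\in\R\times\R^{N-2}$ in which
$I=[-\lambda,\lambda]\times\{0\}$, and a constant $C>\max_{\simplex}x^2$. With
$\theta:=\lambda-1$, put
\[
  \Psi:=(|x|-\lambda)_+^2+\|\yb\|_2^2+\frac{\|\yb\|_2^2}{C-x^2},\qquad
  F:=(|x|-\theta)_+.
\]
All three terms of $\Psi$ are convex. For the third, note that $\|\yb\|_2^2/z$ is
jointly convex and non-increasing in $z>0$. If the Jensen gap of $\Psi$ vanishes on
a chord of positive length, then the chord lies in $I$. Indeed, the second term
forces $\yb$ to be constant on it, the third then forces $\yb=0$, and the first
forces $|x|\le\lambda$.

Fix $\zeta>0$, and let $\omega_\eps$ be the modulus of $f_1+\zeta\Psi+\eps F$ for
$\eps>0$. The endpoints of $I$ show that
$\omega_\eps(s)\le\omega_\eps(\lambda s)\le\eps$. A chord of length $s$ in $I$ has
endpoints $x\pm1$ with $|x|\le\theta\le1/2$, and the gap of $F$ on it is exactly
$1-\theta=2-\lambda$. By compactness, $\omega_\eps(s)$ is attained on a chord of
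length $s$, on which the gap of $\Psi$ is at most $\eps/\zeta$. Every limit point
of these chords as $\eps\downarrow0$ therefore lies in $I$. Hence
$\liminf_{\eps\downarrow0}\omega_\eps(s)/\eps\ge2-\lambda$, and
$f_1+\zeta\Psi+\eps F\in\mathcal U_{\lambda,k}$ for small $\eps$. As $\zeta$ is
arbitrary, density follows.

The space is complete, so the intersection of all $\mathcal U_{\lambda,k}$ is a
dense $G_\delta$ set by Baire's theorem. Let $f$ belong to it. Then $\omega(s)>0$
for arbitrarily small $s$, so $\omega>0$ and $f$ is strictly convex. By
\eqref{eq:lebesgue},
\[
  \liminf_{r\downarrow0}\sigma(r)\le\frac{-\ln(2-\lambda)}{\ln\lambda}
\]
for each rational $\lambda\in(1,3/2]$, and the right-hand side tends to $1$ as
$\lambda\downarrow1$. The choice $\lambda=4/3$ gives
$\limsup_{s\downarrow0}K(s)/K(4s/3)\ge32/27$. Theorem~\ref{thm:order} supplies the
two reverse inequalities.
\end{proof}

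\begin{proof}[Proof of Lemma~\ref{lem:pair}]
Put $x:=\ln a$, $y:=\ln b$, and $k(\tau):=\tau^{-1/3}e^{-\tau}$, so that
$w=e^{(x+y)/2}k(\tau)$ and $x^2+y^2=2\tau^2$. Since
$a^2\partial_a^2=\partial_x^2-\partial_x$, we have
\[
  \frac{a^2\partial_a^2w}{\sqrt{ab}}=\frac{x^2k''+y^2k'/\tau}{4\tau^2}-\frac k4,
  \qquad
  \frac{b^2\partial_b^2w}{\sqrt{ab}}=\frac{y^2k''+x^2k'/\tau}{4\tau^2}-\frac k4,
\]
where $k'=-(1+\frac1{3\tau})k<0$ and
$k''=(1+\frac2{3\tau}+\frac4{9\tau^2})k>0$. The sum of the two expressions is
\[
  \frac12\Bigl(k''+\frac{k'}\tau-k\Bigr)
  =\frac k2\Bigl(\frac1{9\tau^2}-\frac1{3\tau}\Bigr)<0,
\]
because $\tau\ge1$. The first minus the second is
$(x^2-y^2)(k''-k'/\tau)/(4\tau^2)$, which is nonpositive because $y\le x<0$. Hence
the first expression is negative as well.
\end{proof}

\end{document}
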